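# The Worst-Case Mixing Time of a Block Gibbs Sampler for Hierarchical Models With t-Distributed Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doss and Hobert (2010) proved geometric ergodicity of a three-block Gibbs sampler for a meta-analysis model whose random effects have a t distribution with $d$ degrees of freedom. Their theorem does not say how convergence depends on the starting point or on the number $K$ of studies. We show that the chain is uniformly ergodic for every data set. We then find its worst-case mixing time, up to powers of $\log K$, when $d\ge1$ is fixed, the data are generated by the model with a positive random effects scale, and the study variances are bounded away from $0$ and $\infty$. With probability tending to one, the order is $K^{d/(d+4)}$ for $1\le d\le4$ and $K^{1/2}$ for $d\ge4$. The worst case is attained by starting all study effects at the overall mean, whereas a suitable start at the observed effects needs only a power of $\log K$ iterations. The proof combines monotone couplings with an entropy contraction inequality for the deterministic scan.

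*Key words and phrases:* Convergence complexity, logarithmic Sobolev inequality, meta-analysis, phase transition, uniform ergodicity

## 1 Introduction

A standard way to allow for outlying studies in a Bayesian meta-analysis is to use the hierarchy

$$\text{given }\theta,\qquad Y_i\overset{\text{ind}}{\sim}\mathcal N(\theta_i,\gamma_i^{-1}),\quad i=1,\dots,K,\tag{1.1a}$$

$$\text{given }\mu,\lambda_\theta,\qquad \theta_i\overset{\text{iid}}{\sim}t_d(\mu,\lambda_\theta^{-1}),\quad i=1,\dots,K,\tag{1.1b}$$

$$\mu\sim\mathcal N(\mu_0,\lambda_0^{-1}),\qquad\lambda_\theta\sim\text{Gam}(\alpha,\beta),\quad\text{independently}.\tag{1.1c}$$

The precisions $\gamma_i$ are known, $\alpha,\beta,\lambda_0$ are positive, $\beta$ is a rate, and $t_d(\mu,v)$ has density proportional to $[d+(x-\mu)^2/v]^{-(d+1)/2}$. Doss and Hobert (2010), building on Hobert and Geyer (1998), gave a three-block Gibbs sampler for this model and proved that it is geometrically ergodic. Its total variation distance from the posterior after $n$ steps from $x$ is thus at most $M(x)c^n$, for an unspecified function $M$ and an unspecified $c<1$.

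This conclusion has since been carried to much larger classes of models. De la Cruz and Humeniy (2026a,b,c) prove geometric ergodicity for linear mixed models with heavy-tailed random effects and errors. The last of these papers also proves uniform ergodicity for regression without random effects. Awadelkarim et al. (2026) treat latent variance mixtures with the global parameters held fixed. These are results for a fixed data set, and they do not determine how the required number of iterations grows with $K$.

That question has been studied mainly for normal random effects. Yang and Rosenthal (2023) obtain a bounded mixing time from a specially chosen starting point, and Davis and Hobert (2020) and Jin and Hobert (2021) obtain dimension-free rates when the groups grow as well. Ascolani and Zanella (2024) prove bounded mixing times for data generated by the model, assuming a warm start and an exponential family for the random effects. The entropy bounds of Ascolani et al. (2024) require a log-concave target. None of these results gives the mixing time of the sampler for (1.1) from an arbitrary start.

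Here we determine that mixing time up to logarithmic factors. Suppose that $d\ge1$, that the data come from (1.1a)–(1.1b) with fixed true parameters, and that the $\gamma_i$ are bounded away from $0$ and $\infty$. Then the order is

$$T=K^{D/(D+4)},\qquad\text{where } D=\min(d,4).\tag{1.2}$$

So there is a transition at four degrees of freedom, below which heavier tails make the sampler faster in the worst case.

An informal calculation, which is not part of the proof, explains (1.2). The slow states are those in which $v=1/\lambda_\theta$ is tiny and all the $\theta_i$ sit near $\mu$. The prior adds about $2\beta/K$ to $v$ at each step, so at first $v\approx n/K$. At each step a fraction of about $v^{d/2}$ of the studies are outliers whose effects break away from $\mu$ and do not return. The accumulated fraction $nv^{d/2}$ acts as a growth rate for $\log v$, and it takes over when $n^2(n/K)^{d/2}\approx1$, that is, when $n\approx K^{d/(d+4)}$. For $d>2$ the other studies supply a growth rate of order $v$, which takes over when $n\approx K^{1/2}$. The earlier of these two times is $T$.

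Section 2 writes the sampler as a recursion and studies the chain followed by a single study. Section 3 states and proves the theorems. Section 4 illustrates what they say about starting values, and Section 5 lists what remains open.

## 2 The Gibbs Sampler and a Comparison Chain

### 2.1 The Sampler as a Recursion

Introduce independent $\lambda_i\sim\text{Gam}(d/2,d/2)$ and replace (1.1b) by $\theta_i\sim\mathcal N(\mu,\lambda_\theta^{-1}\lambda_i^{-1})$. Let $\zeta=(\theta,\mu)$, and let $\Pi$ be the posterior distribution of $(\lambda,\lambda_\theta,\zeta)$. The Doss–Hobert chain $X_0,X_1,\dots$ updates $\lambda$, $\lambda_\theta$ and $\zeta$, in that order, from their full conditionals. We denote its kernel by $P$. Put

$$v=1/\lambda_\theta,\quad r_i=1/\lambda_i,\quad z_i=y_i-\mu,\quad\Delta_i=|\theta_i-\mu|,\quad u_i=\Delta_i/\sqrt v,$$

$$b_i=\frac{\gamma_ivr_i}{1+\gamma_ivr_i},\qquad w_i=\gamma_i(1-b_i)=\frac1{\gamma_i^{-1}+vr_i},\qquad W=\sum_iw_i,\qquad k(u)=\frac{u^2}{d+u^2}.$$

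A subscript $n$ denotes the value at $X_n$. Take independent variables $G_{n,i}\sim\chi^2_{d+1}$, $H_n\sim\chi^2_{K+2\alpha}$, $N_n\sim\mathcal N(0,1)$ and $U_{n,i}\sim\text{Uniform}(0,1)$. The two gamma updates are

$$r_{n+1,i}=\frac{d+u_{n,i}^2}{G_{n,i}},\qquad v_{n+1}=\frac{2\beta+v_n\sum_i\xi_{n,i}}{H_n},\qquad\text{where }\xi_{n,i}=G_{n,i}k(u_{n,i}).\tag{2.1}$$

For $n\ge1$, the normal update can be made by first setting

$$\mu_n=\frac{\lambda_0\mu_0+\sum_iw_{n,i}y_i}{\lambda_0+W_n}+\frac{N_n}{\sqrt{\lambda_0+W_n}}\tag{2.2}$$

and then drawing $\theta_i-\mu\sim\mathcal N(b_iz_i,b_i/\gamma_i)$ independently.

For $a\ge0$, let $Q(a,\cdot)$ be the quantile function of $|Z+a|$, where $Z\sim\mathcal N(0,1)$. It is nondecreasing in $a$, and $a+\Phi^{-1}(U)\le Q(a,U)\le a+Q(0,U)$. Drawing the sign of $\theta_i-\mu$ separately, we can generate $u_{n,i}$ as

$$u=\sqrt q\,Q(\sqrt{\kappa q},U),\qquad q=\frac r{1+\varepsilon r},\tag{2.3}$$

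with $r=r_{n,i}$, $U=U_{n,i}$, and

$$\kappa=\kappa_{n,i}=\gamma_i^2v_nz_{n,i}^2,\qquad\varepsilon=\varepsilon_{n,i}=\gamma_iv_n.$$

### 2.2 A Chain for a Single Study

For fixed $\kappa,\varepsilon\ge0$, the *$(\kappa,\varepsilon)$ chain* moves from $r\ge0$ to $r'=(d+u^2)/G$, with $u$ given by (2.3), and emits $\xi=Gk(u)$. For given $(U,G)$,

$$u,\ r'\text{ and }\xi\text{ are nondecreasing in }r\text{ and }\kappa,\text{ and nonincreasing in }\varepsilon.\tag{2.4}$$

Let $p$ be the prior distribution of $r_i$. Its density is of order $r^{-d/2-1}$ at infinity. With $u$ given its sign, the $(\kappa,\varepsilon)$ chain is the two-block Gibbs sampler for the measure $p(dr)\mathcal N(du;0,r)e^{\sqrt\kappa u-\varepsilon u^2/2}$. It therefore preserves the marginal

$$\pi_{\kappa,\varepsilon}(dr)\propto(1+\varepsilon r)^{-1/2}e^{\kappa q/2}p(dr),$$

which we normalize when it is finite. Since $\xi=u^2/r'$ and $E(u^2\mid r)=q+\kappa q^2$, the stationary mean of $\xi$ is $1+e(\kappa,\varepsilon)$, where

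$$e(\kappa,\varepsilon)=\int q\,[\kappa(1-\varepsilon q)-\varepsilon]\,\pi_{\kappa,\varepsilon}(dr).\tag{2.5}$$

For the rest of the paper, let $s=1$ if $d\ge4$, and fix $s\in(d/4,\min(1,d/2))$ if $d<4$. In both cases $D/4\le s\le1$ and $s<d/2$.

**Lemma 1** *Fix $A_0<\infty$. There are $\varepsilon_0>0$, $C<\infty$ and $\rho<1$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $0\le\kappa\le A_0\varepsilon$.*

*(i) After $j$ steps from $r=0$, the $(\kappa,\varepsilon)$ chain is within $C\rho^j$ of $\pi_{\kappa,\varepsilon}$ in total variation.*

*(ii) We have $e(0,\varepsilon)\ge-C\varepsilon^s$. If $d>2$, then $e(\kappa,\varepsilon)=\frac d{d-2}(\kappa-\varepsilon)+o(\varepsilon)$ as $\varepsilon\to0$, uniformly in $\kappa$.*

**Proof** We use a fractional drift function, as do de la Cruz and Humeniy (2026a). The quantity

$$EG^{-s}\,E|Z|^{2s}=\frac{\Gamma(\frac12+s)\,\Gamma(\frac{d+1}2-s)}{\Gamma(\frac12)\,\Gamma(\frac{d+1}2)}$$

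is strictly log-convex in $s$ and equals $1$ at $0$ and at $d/2$, so it is less than $1$. Choose $b_0>0$ with $\rho_1=EG^{-s}E|Z+\sqrt{A_0b_0}|^{2s}<1$. Put $r_1=b_0/\varepsilon$ and $V(r)=\min(r,r_1)^s$.

If $r\le r_1$, then $\kappa q\le A_0b_0$, and so $EV(r')\le\rho_1V(r)+d^sEG^{-s}$. If $r>r_1$ and $\varepsilon\le1/d$, then $r'\le[1+Q(\sqrt{A_0},U)^2]/(\varepsilon G)$. This is at most $r_1/2$ with a positive probability that does not depend on $\varepsilon$. Hence $EV(r')\le\rho_2V(r)+C_2$ for all $r$, with $\rho_2<1$ and $C_2$ free of $(\kappa,\varepsilon)$.

Fix $M>2C_2/(1-\rho_2)$. For small $\varepsilon$, the set $\{V\le M\}$ is a fixed bounded interval. From this interval $u$ is bounded with probability at least $1/2$, so the density of $r'$ is bounded below on $[1,2]$. By Rosenthal (1995, Theorem 12), such a drift and minorization give a bound $C[1+V(r)]\rho^j$, where $C$ and $\rho<1$ depend only on the constants in the two conditions. This proves (i).

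For (ii), note that $\kappa q\le A_0$. So $d\pi_{\kappa,\varepsilon}/dp$ is bounded, and it tends to $1$ pointwise as $\varepsilon\to0$. The first claim follows from (2.5) and $\varepsilon q\le(\varepsilon r)^s$. The second follows by dominated convergence, because $q\le r$ and $\int r\,p(dr)=d/(d-2)$. $\square$

## 3 Uniform Ergodicity and the Mixing Time

### 3.1 Main Results

Let $\|\cdot\|$ denote total variation distance, taken as a supremum over sets. The chain is *uniformly ergodic* if the function $M$ in the geometric bound can be taken to be constant. Our first result is the easy part of the improvement. Its proof is a two-step minorization of the kind used for regression by de la Cruz and Humeniy (2026c, Proposition 1).

**Theorem 1** *For every $K\ge1$, $d>0$ and $y$, there is $\epsilon>0$ such that $\|P^n(x,\cdot)-\Pi\|\le(1-\epsilon)^{\lfloor n/2\rfloor}$ for all $x$ and $n$.*

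**Proof** After one step from any state, $\lambda_\theta\le H_0/(2\beta)$ and $|\mu|\le\max(|\mu_0|,|y_1|,\dots,|y_K|)+|N_1|/\sqrt{\lambda_0}$. Also, $\theta_i$ is conditionally normal with mean between $\mu$ and $y_i$ and variance at most $1/\gamma_i$. So for some $M$, the set $S=\{\lambda_\theta\le M,\ |\zeta|\le M\}$ satisfies $P(x,S)\ge1/2$ for all $x$.

The transition density depends on the current state only through $(\lambda_\theta,\zeta)$, and it extends to a positive continuous function on $\lambda_\theta\ge0$. Its infimum over current states in $S$ is therefore positive everywhere. Thus $P^2(x,\cdot)\ge\epsilon\nu$ for all $x$, for some $\epsilon>0$ and some probability measure $\nu$. The bound follows by coupling. $\square$

To study large $K$, fix $d\ge1$, the hyperparameters, $\mu_*\in\mathbb R$, $v_*>0$, and $0<\gamma_-\le\gamma_+<\infty$. We assume that

$$\gamma_i\in[\gamma_-,\gamma_+],\quad\text{and }Y\text{ is drawn from (1.1a)–(1.1b) with }(\mu,\lambda_\theta^{-1})=(\mu_*,v_*).\tag{3.1}$$

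**Theorem 2** *Let $d\ge1$, assume (3.1), and define $T$ by (1.2). There is a constant $C$ such that, with probability tending to one as $K\to\infty$, the data are such that the following hold.*

*(a) For every $x$ and every $n\ge T(\log K)^C$, we have $\|P^n(x,\cdot)-\Pi\|\le1/K$.*

*(b) For every $x$ with $\theta_1=\dots=\theta_K=\mu$ and every $n\le T(\log K)^{-C}$, we have $\|P^n(x,\cdot)-\Pi\|\ge1-1/K$.*

*(c) For every $x$ with $\theta=y$ and $\lambda_\theta\le1$, and every $n\ge(\log K)^C$, we have $\|P^n(x,\cdot)-\Pi\|\le1/K$.*

By submultiplicativity, (a) gives a quantitative form of the Doss–Hobert theorem:

$$\sup_x\|P^n(x,\cdot)-\Pi\|\le(2/K)^{\lfloor n/n_K\rfloor},\qquad n_K=\lceil T(\log K)^C\rceil.$$

By (b), the power of $K$ in $n_K$ cannot be lowered. The proof of Theorem 2 occupies the rest of this section.

### 3.2 Conventions and Typical Events

By translation we take $\mu_*=0$. Write $\ell=\log K$ and $\langle a_i\rangle=K^{-1}\sum_ia_i$. Positive constants $c,C$ depend only on the fixed quantities above, and $L$ stands for a quantity of the form $\ell^C$. All three may change from one occurrence to the next. Throughout, $K$ is large.

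**Lemma 2** *There are constants $M$ and $A_1$ such that, with probability tending to one:*

*(D1) $\langle|y_i|^a\rangle\le\ell^2$ for $0<a\le d$.*

*(D2) At least $0.9K$ of the $y_i$ lie in $[-M,M]$, at least $cK$ exceed $1$, and at least $cK$ are below $-1$.*

*(D3) If $d<4$, then $\#\{i:|y_i|\ge A\}\ge cKA^{-d}$ for $1\le A\le K^{1/4}$.*

*(D4) If $d\ge4$, then $\langle y_i^2\rangle\le C$, $|\langle\gamma_iy_i\rangle|\le1/\ell$, and $\langle\gamma_i^2\min(y_i^2,A_1^2)-\gamma_i\rangle\ge c$.*

**Proof** For $A\ge1$, $\Pr(|Y_i|\ge A)$ is of order $A^{-d}$. Hence $\Pr(\max_i|Y_i|^d>K\ell)\le C/\ell$ and $E\min(|Y_i|^d,K\ell)\le C\ell$. Markov's inequality gives (D1) for $a=d$, and Jensen's inequality gives the other values of $a$. Chernoff's bound gives (D2), and applied at dyadic values of $A$ it gives (D3). Finally, if $d\ge4$ then $E(\gamma_i^2Y_i^2-\gamma_i)=\gamma_i^2v_*d/(d-2)\ge c$. So (D4) follows from the law of large numbers once $A_1$ is large. $\square$

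We now condition on such data. An event concerning the chain holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/K$, uniformly in the data and the starting state. Polynomially many such events can be intersected, and we consider only times up to $2K$. In particular, w.o.p., for all $n$ and $i$,

$$G_{n,i}\le\ell^2,\quad|N_n|\le\ell,\quad\sup_{a\ge0}|Q(a,U_{n,i})-a|\le\ell,\quad|H_n/K-1|\le\ell/\sqrt K.\tag{3.2}$$

If $\langle b_{n,i}\rangle\le1/2$, then $W_n\ge\gamma_-K/2$. So by (2.2), (D1) and $d\ge1$,

$$\langle b_{n,i}\rangle\le1/2\quad\Longrightarrow\quad|\mu_n|\le C\ell^2.\tag{3.3}$$

Given parameters $(\kappa_i,\varepsilon_i)$ and a lag $j$, run the $(\kappa_i,\varepsilon_i)$ chain from $r=0$ at time $n-j$, using the variables $U_{\cdot,i}$ and $G_{\cdot,i}$. Call its values at time $n$ the *comparison variables* $\tilde r_{n,i},\tilde u_{n,i},\tilde\xi_{n,i}$. By (2.4), they are lower bounds for $r_{n,i},u_{n,i},\xi_{n,i}$ whenever $\kappa_{m,i}\ge\kappa_i$ and $\varepsilon_{m,i}\le\varepsilon_i$ for $n-j<m\le n$.

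The $\tilde\xi_{n,i}$ are independent across $i$, and $0\le\tilde\xi_{n,i}\le G_{n,i}$. By Bernstein's inequality, their sum over any given set of studies is within $\ell\sqrt K$ of its mean w.o.p. The same holds for sums of the $G_{n,i}$ and for counts of independent events. Comparison variables at times more than $j$ apart are independent. Splitting an interval $J$ of times into residue classes modulo $j+1$ therefore gives, w.o.p.,

$$\Big|\sum_{n\in J}\big(\langle\tilde\xi_{n,i}\rangle-E\langle\tilde\xi_{n,i}\rangle\big)\Big|+\Big|\sum_{n\in J}\frac{H_n-EH_n}K\Big|\le2\ell\sqrt{(j+1)|J|/K}.\tag{3.4}$$

By conditioning, these statements remain valid when the parameters and the set of studies depend on $v_m$, provided that $n-j\ge m$.

### 3.3 Escape From Small Variances

Define $t(v)=\min\{T,\max(1,v^{-D/4})\}$, and note that $T=(T/K)^{-D/4}\le\sqrt K$.

**Proposition 1** *W.o.p., $v_n\ge1/L$ for all $n$ with $L\,t(v_1)\le n\le K$.*

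**Proof** Let $v^+=\ell^{-a_0}$, where $a_0>8$, $a_0s\ge3$ and, if $d<4$, $a_0(s-d/4)\ge11$. Let $\delta_1\le1/2$ be a small positive constant, and call a time $n$ *regular* if $\langle b_{n,i}\rangle<\delta_1$.

*Step 1: Crude bounds.* For $n\ge1$,

$$v_n\ge\beta/K\qquad\text{and}\qquad v_{n+1}\ge c\min(v_n,1).\tag{3.5}$$

The first bound follows from (2.1) and (3.2). For the second, at least $cK$ studies have $G_{n-1,i}\le1$, $G_{n,i}\ge1$ and $Q(0,U_{n,i})\ge1$. These have $r_{n,i}\ge1$, hence $\Delta_{n,i}^2\ge v_n/(1+\gamma_+v_n)$. Now use (2.1) and the identity $vk(u)=(d/\Delta^2+1/v)^{-1}$.

*Step 2: The variance is nearly increasing below $v^+$.* Choose $j_0\le C\log\ell$ with $\rho^{j_0}\le\ell^{-3}$. Suppose that $n\ge j_0$ and that $v_m\le v^+$ for $n-j_0<m\le n$. We claim that

$$v_{n+1}/v_n\ge1-C\ell^{-3},\qquad\text{and}\qquad v_{n+1}/v_n\ge1+c_1\ \text{ if }n\text{ is not regular},\tag{3.6}$$

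where $c_1>0$ depends on $\delta_1$.

Use the comparison variables with parameters $(0,\gamma_+v^+)$ and lag $j_0$. Lemma 1 gives $\langle\tilde\xi_{n,i}\rangle\ge1-C\ell^{-3}$, which proves the first bound.

By (2.4), $\tilde u_{n,i}$ is stochastically smaller than its counterpart in the stationary $(0,0)$ chain, which is the absolute value of a standard $t_d$ variable. So for a large constant $M_1$, all but $\delta_1K/4$ studies have $\tilde u_{n,i}\le M_1$, $G_{n,i}\ge1/M_1$ and $Q(0,U_{n,i})\ge1/M_1$. If $n$ is not regular, at least $\delta_1K/2$ studies have $b_{n,i}\ge\delta_1/2$. At least $\delta_1K/4$ studies then have all four properties. Since $q=b/\varepsilon$, each of them has $u_{n,i}^2\ge c/v^+\to\infty$, and so $\xi_{n,i}\ge\tilde\xi_{n,i}+c$. This proves the second bound.

*Step 3: The variance leaves a narrow band upward.* Let $\delta>0$ be a small constant with $e^{2\delta}<\min(1+c_1,2)$. Suppose that $m\ge j_0$ and $v_n\le v^+$ for $m-j_0<n\le m$. Write $v=v_m$ and $h=1/t(v)$. Let $m'$ be the first time after $m$ at which $v_n$ leaves $[e^{-\delta}v,\min(e^\delta v,v^+)]$. We claim that $m'\le m+\ell^{11}t(v)$ and that the exit is upward.

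By (3.6), a time in $[m,m')$ that is not regular is followed at once by an upward exit. It is therefore enough to prove that

$$\log(v_n/v)\ge ch\,\big[n-m-C\ell^{10}t(v)\big]_+-o(1)\tag{3.7}$$

whenever $m\le n\le\min(m',m+\ell^{11}t(v))$ and all times in $[m,n)$ are regular.

We use comparison variables with lag $j=\lceil\ell^2\rceil$, so that $\rho^j$ is smaller than every power of $1/K$. By (3.6), the first $j$ steps after $m$ lower $\log v_n$ by at most $o(1)$. We now bound the later steps.

*The case $d\ge4$.* At regular times, (2.2), (D4) and the Cauchy–Schwarz inequality give $|\mu_n|\le\delta_2$, where $\delta_2=C\sqrt{\delta_1}$. We may therefore compare with

$$\varepsilon_i=\gamma_ie^\delta v,\qquad\kappa_i=\gamma_i^2e^{-\delta}v\min\{(|y_i|-\delta_2)_+,A_1\}^2.$$

Here $\kappa_i\le\gamma_+A_1^2\varepsilon_i$. By (D4), $\langle\kappa_i-\varepsilon_i\rangle\ge cv$ if first $\delta_1$ and then $\delta$ are chosen small enough. Put

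$$\Xi_n=\langle\tilde\xi_{n,i}\rangle-1+\beta\min\{1/(Kv),K^{-1/2}\}.$$

In this case $h=\max(v,K^{-1/2})$, so Lemma 1 gives $ch\le E\Xi_n\le Ch$. It follows that $\Xi_n^2\le C(h^2+\ell^2/K)=o(h)$. By (2.1),

$$\log(v_{n+1}/v_n)\ge\log(1+\Xi_n)-\log(H_n/K)\ge\Xi_n-\Xi_n^2-(H_n/K-1).$$

Sum over $n$. There are at most $\ell^{11}\sqrt K$ terms, so the fluctuation (3.4) is $o(1)$, and (3.7) follows.

*The case $d<4$.* Compare with $\kappa_i=0$ and $\varepsilon_i=\varepsilon=\gamma_+e^\delta v$. Now $h=\max(v^{d/4},1/T)$, and $T$ is smaller than $\sqrt K$ by a power of $K$. By the choice of $a_0$, we have $v^s+\ell/\sqrt K\le Ch\ell^{-11}$. Lemma 1 and (2.1) therefore give

$$v_{n+1}/v_n\ge1+c/(Kv)-Ch\ell^{-11}.\tag{3.8}$$

If $v\le T/K$, then $1/(Kv)\ge1/T=h$, and (3.7) follows.

Suppose instead that $v>T/K$, so that $h=v^{d/4}$. Define

$$\mathcal O=\{i:|y_i|\ge v^{-1/4}\},\qquad r^*=\ell^3v^{-1/2}.$$

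Then $|\mathcal O|\ge cKh$ by (D3), and $\varepsilon r^*\le1$. Call $i\in\mathcal O$ *released* at time $n$ if $r_{n,i}\ge r^*$.

A released study stays released. Indeed, (3.3) gives $|z_{n,i}|\ge v^{-1/4}/2$, so $\kappa_{n,i}\ge cv^{1/2}$. Also $q\ge r^*/2$, so $\kappa_{n,i}q\ge c\ell^3$. By (2.3) and (3.2),

$$u_{n,i}^2\ge c\ell^3r^*,\qquad r_{n+1,i}\ge c\ell r^*\ge r^*,\qquad k(u_{n,i})=1-o(1).$$

Next, Lemma 1(i) gives

$$\Pr(\tilde r_{n,i}\ge r^*)\ge\pi_{0,\varepsilon}([r^*,2r^*])-C\rho^j\ge c(r^*)^{-d/2},$$

and these events are independent for $n=m+j,m+2j,\dots$. So w.o.p. every study in $\mathcal O$ is released within $j\lceil\ell^2(r^*)^{d/2}\rceil\le C\ell^{10}t(v)$ steps. By (3.8), $\log v_n$ falls by only $o(1)$ during these steps. Afterwards,

$$\sum_i\xi_{n,i}\ge\sum_{i\notin\mathcal O}\tilde\xi_{n,i}+(1-o(1))\sum_{i\in\mathcal O}G_{n,i}\ge K+\frac d2|\mathcal O|-CKh\ell^{-11}.$$

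Thus $v_{n+1}/v_n\ge1+ch$, and (3.7) holds in this case too.

*Step 4: Conclusion.* Suppose that $v_{n_0}\le v^+$ for some $n_0\ge1$. By (3.5), the next $j_0$ steps lose at most a factor $C^{j_0}\le L$. If $v^+$ has not been exceeded by then, apply Step 3 repeatedly. Since $v_n\ge\beta/K$, at most $C\ell$ bands are needed. So $v_n$ exceeds $v^+$ within $L\,t(v_{n_0})$ steps, and it stays above $v_{n_0}/L$ until then.

Apply this with $n_0=1$ if $v_1\le v^+$. Apply it again at each later time $n_0$ at which the variance returns to $(0,v^+]$. At such a time $v_{n_0}\ge cv^+$, by (3.5). $\square$

### 3.4 Confinement and a Bound on the Density

For $R>1$, let

$$B=\{\lambda_i\le\ell^2\text{ for all }i,\quad1/R\le v\le R,\quad|\mu|\le R\}.$$

**Proposition 2** *There is $R$ of the form $\ell^C$ with the following property. Suppose that $t(v_1)\le t_0\le T$ w.o.p., where $t_0$ is not random. Then there is a nonrandom $n_1\le Lt_0$ such that, w.o.p., $X_n\in B$ for $n_1\le n\le K$. Moreover, there is an event $\mathcal E$, determined by $X_0,\dots,X_{n_1}$ and holding w.o.p., given which $X_{n_1}$ lies in $B$ and has density at most $e^{KL}$ with respect to $\Pi$.*

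**Proof** The bound $\lambda_{n,i}\le\ell^2$ follows from (2.1) and (3.2). Consider the times covered by Proposition 1, and use primes for the next iterate. At these times $b_i\ge1/L$, and (3.2) gives $\big|\Delta_i-b_i|z_i|\big|\le C\ell$. Hence

$$|z_i|/L-C\ell\le\Delta_i\le|z_i|+C\ell.\tag{3.9}$$

Put $\vartheta=v'/v$, so that $1/w_i'=1/\gamma_i+\vartheta(dv+\Delta_i^2)/G_i$. At least $cK$ studies have $|y_i|\le M$ and $G_i\ge1$. Since $v,v'\ge1/L$, these have $1/w_i'\le L\vartheta(v+\mu^2)$. Consequently, for every $i$,

$$w_i'\le\frac{\ell^2}{\vartheta(v+\Delta_i^2)},\qquad\frac{w_i'}{W'}\le\frac LK\cdot\frac{v+\mu^2}{v+\Delta_i^2}.\tag{3.10}$$

By (2.2), $|\mu'|\le C\ell+\sum_i|y_i|w_i'/W'$. With $\omega=\mu^2/v$, (D1) now gives

$$|\mu'|\le L(1+\omega).\tag{3.11}$$

Suppose that both $|\mu|$ and $\omega$ exceed $L_1$, a sufficiently large power of $\ell$. By (3.9), studies with $|y_i|\ge1.05|\mu|$ have $\Delta_i\ge|\mu|/L$, and hence $w_i'/W'\le L/K$. Therefore $|\mu'|\le1.05|\mu|+L\le1.1|\mu|$. Studies with $|y_i|\le M$ have $u_i^2\ge\omega/L\to\infty$, so $\vartheta\ge0.9(d+1)-o(1)\ge3/2$. It follows that $\omega'\le0.9\,\omega$.

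In every other case $\omega\le L$, and then $\omega'\le L$ by (3.11). So $\omega'\le\max(0.9\,\omega,L)$ always. Also $\omega\le K^C$, because $|\mu|\le\max_i|y_i|+C\ell$. After $C\ell$ steps we thus have $\omega\le L$, and then $|\mu|\le L$ by (3.11).

Next, $vk(u_i)\le\min(\Delta_i^2,\sqrt v\Delta_i)$. The first bound gives $v'\le K^C$, and the second gives $v'\le L\sqrt v$ once $|\mu|\le L$. So $v\le L$ after $C\log\ell$ more steps. This proves the first assertion.

Increase $n_1$ by one, and consider the step that produces $X_{n_1}$. W.o.p. this step starts from a state with all $u_i\le K^C$. By (3.9) and (3.10), it ends at a state in $B$ with $w_i(1+y_i^2)\le L$ for all $i$. Let $\mathcal E$ be the event that both are true. For such pairs of states, the gamma formulas show that the transition density of $(\lambda,\lambda_\theta)$ is at most

$$e^{KL}\prod_i\lambda_i^{(d-1)/2}e^{-d\lambda_i/2}.$$

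For the posterior density of $(\lambda,\lambda_\theta)$, note that the marginal density of $y$ is at most $C^K$. Integrate out $\theta$, and integrate $\mu$ over $[-1,1]$ only. This gives the lower bound

$$e^{-KL}\prod_i\lambda_i^{d/2-1}e^{-d\lambda_i/2}\,w_i^{1/2}e^{-w_i(|y_i|+1)^2/2}.$$

On $B$ we have $w_i\ge\lambda_i/L$, so the ratio of the two densities is at most $e^{KL}$. The update of $\zeta$ uses the exact conditional and leaves this ratio unchanged. $\square$

Starting the chain from $\Pi$ and taking $t_0=T$ shows that

$$\Pi(B^c)\text{ is smaller than every power of }1/K.\tag{3.12}$$

### 3.5 Contraction of Entropy

Let $\Pi_B$ be $\Pi$ conditioned on $B$, and let $P_B$ be the Gibbs sampler for $\Pi_B$ with the same blocks and order as $P$. Restriction to a set that the chain rarely leaves is also central in Yang and Rosenthal (2023).

For a positive function $g$, write $\operatorname{Ent}g=E(g\log g)-Eg\log Eg$, and write $\operatorname{Ent}(g\mid\psi)=\operatorname{Ent}g-\operatorname{Ent}E(g\mid\psi)$. A distribution satisfies LSI($A$), the logarithmic Sobolev inequality with constant $A$, if $\operatorname{Ent}F\le\frac A2E(|\nabla F|^2/F)$ for all smooth positive $F$. We use these standard facts (Bakry et al. 2014, Chapter 5).

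- A density proportional to $e^{-V}$ on $\mathbb R$ with $V''\ge1/A$ satisfies LSI($A$).
- Multiplying a density by a function with values in $[a,a']$ multiplies the constant by at most $a'/a$.
- A product of distributions satisfying LSI($A$) satisfies LSI($A$).
- Under LSI($A$), an $a$-Lipschitz function $F$ has a distribution satisfying LSI($a^2A$), and $\log Ee^{\tau(F-EF)}\le Aa^2\tau^2/2$.

The next lemma is a form of the two-scale argument of Grunewald et al. (2009). See Srinivasan (2025) and Del Moral (2025) for related uses in MCMC.

**Lemma 3** *Let $(x,\psi)$ have a positive density on a product set, smooth in $\psi$, for which differentiation under the integral sign is valid. Let $S$ be the gradient of the log density with respect to $\psi$. Suppose that the distribution of $\psi$ satisfies LSI($A$), and that for every $\psi$,*

$$\log E\big(e^{\tau\cdot[S-E(S\mid\psi)]}\mid\psi\big)\le A'|\tau|^2/2\qquad\text{for }|\tau|\le\tau_0\le\infty.$$

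*Let $g=g(x)$ be bounded away from $0$ and $\infty$, with $\log(\sup g/\inf g)\le A'\tau_0^2/2$. Then $\operatorname{Ent}g\le(1+AA')\operatorname{Ent}(g\mid\psi)$.*

**Proof** Put $F=E(g\mid\psi)$ and $I=E[(g/F)\log(g/F)\mid\psi]$. Then $\nabla F=\operatorname{Cov}(g,S\mid\psi)$ and $I\le A'\tau_0^2/2$. The variational formula for relative entropy gives $\tau\cdot\nabla F/F\le I+A'|\tau|^2/2$. Optimizing over $|\tau|\le\tau_0$ yields $|\nabla F|^2/F\le2A'FI$. Hence $\operatorname{Ent}F\le AA'E(FI)=AA'\operatorname{Ent}(g\mid\psi)$. $\square$

**Lemma 4** *On a compact interval containing $[-1,1]$, let $V=KV_0+V_1$, where*

$$xV_0'(x)\ge x^2/L,\qquad|V_0''|,|V_0'''|\le L,\qquad|V_1'|,|V_1''|\le L\sqrt K.$$

*Then the density proportional to $e^{-V}$ satisfies LSI($L/K$), and $Ex^4\le L/K^2$, for a larger $L$.*

**Proof** In this paragraph $L$ is the quantity in the hypotheses. We have $V_0'(0)=0$ and $V_0''(0)\ge1/L$, so $V''\ge K/(4L)$ for $|x|\le1/(2L^2)$. Also $xV'(x)\ge Kx^2/(2L)$ for $|x|\ge2L^2/\sqrt K$. Thus $V'$ vanishes at some $\hat x$ with $|\hat x|\le2L^2/\sqrt K$, and

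$$(x-\hat x)V'(x)\ge a_1(x-\hat x)^2,\qquad|V''|\le a_2,$$

where $a_1=K/(4L)$ and $a_2=2KL$. So $V(x)-V(\hat x)$ lies between $a_1(x-\hat x)^2/2$ and $a_2(x-\hat x)^2/2$, which gives the moment bound.

Shift so that $\hat x=0$ and $V(0)=0$. The normalizing constant is then at most $\sqrt{2\pi/a_1}$. For $x\ge0$, let $\bar F(x)$ be the upper tail probability and $\chi(x)$ the hazard rate. Since $V(x+y)-V(x)\ge a_1(xy+y^2/2)$ for $y\ge0$, we have $\chi(x)\ge c(\sqrt{a_1}+a_1x)$. Therefore

$$\log\frac1{\bar F(x)}\le\log\frac{\chi(x)}{\sqrt{a_1}}+\frac{a_2x^2}2+1\le C\frac{a_2}{a_1^2}\chi(x)^2.$$

At the standard normal quantile with the same tail probability, the normal hazard rate is at most $1+\sqrt{2\log(1/\bar F(x))}$. The increasing map from $\mathcal N(0,1)$ to our distribution has derivative equal to the ratio of the two hazard rates, which is at most $C\sqrt{a_2}/a_1$. The same argument applies for $x\le0$. This gives LSI($Ca_2/a_1^2$). $\square$

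Write $\eta=\log v$ and $\eta_*=\log v_*$.

**Lemma 5** *With probability tending to one, the data are such that under $\Pi_B$ the distribution of $\eta$, and the conditional distribution of $\mu$ given any $\eta$, satisfy LSI($L/K$).*

**Proof** Let $f_\gamma(z;\eta)=\int\mathcal N(z;0,\gamma^{-1}+e^\eta r)\,p(dr)$, and put $\Lambda(\mu,\eta)=\langle E\log f_{\gamma_i}(Y_i-\mu;\eta)\rangle$, with the expectation under (3.1). All bounds below are for $|\mu|\le R$ and $|\eta|\le\log R$.

*Smoothness.* The partial derivatives in $(\mu,\eta)$ of orders one to three of the log of the $t_d(\mu,e^\eta)$ density are bounded by $L$, uniformly in $\theta$. The derivatives of $\log f_\gamma(y-\mu;\eta)$ are polynomials in conditional moments of these, so they are bounded by $L$ uniformly in $y$.

The restriction $\lambda_i\le\ell^2$ multiplies the t density by $\Pr\{G\le\ell^2(d+u_i^2)\}$. The logarithm of this factor, and its first two derivatives, are $O(K^{-2})$ uniformly in $\theta_i$. The derivatives of the log prior are at most $L$. Apply Hoeffding's inequality on a grid of mesh $1/K$, and interpolate using the derivative bounds. With probability tending to one, the negative log density of $(\mu,\eta)$ under $\Pi_B$ is then

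$$V=-K\Lambda+V_1,\quad\text{with all first and second partials of }V_1\text{ bounded by }L\sqrt K.\tag{3.13}$$

*The location score.* Let $\varrho(z)=-\partial_z\log f_\gamma(z;\eta)$ and $f_*=f_\gamma(\cdot;\eta_*)$. With $w=(\gamma^{-1}+vr)^{-1}$,

$$\varrho(z)=z\,\frac{\int w^{3/2}e^{-wz^2/2}p(dr)}{\int w^{1/2}e^{-wz^2/2}p(dr)}.$$

This function is odd, and it is positive for $z>0$. Restricting the numerator to $r\in[R^3,2R^3]$ shows that $\varrho\ge1/L$ on $[1,R+2]$. For $\mu>0$,

$$-E\varrho(Y-\mu)=\int_0^\infty\varrho(z)[f_*(z-\mu)-f_*(z+\mu)]\,dz.$$

The density $f_*$ is even, with $f_*'<0$ on $(0,\infty)$. So the bracket is nonnegative, and it is at least $c\min(\mu,1)$ for $z\in[\mu+1,\mu+2]$. Averaging over the studies and using symmetry, we get

$$-\mu\,\partial_\mu\Lambda(\mu,\eta)\ge\mu^2/L.\tag{3.14}$$

*The scale score.* Let $\sigma(z)=\partial_\eta\log f_\gamma(z;\eta)=\frac12\{(d+1)E_z\,k(\Delta/\sqrt v)-1\}$. Here $\Delta>0$ has density proportional to $\cosh(\gamma z\Delta)e^{-\gamma\Delta^2/2}(dv+\Delta^2)^{-(d+1)/2}$. For $z>0$,

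$$\sigma'(z)=\tfrac{d+1}2\operatorname{Cov}_z\big(k(\Delta/\sqrt v),\ \gamma\Delta\tanh(\gamma z\Delta)\big)\ge0,$$

because both functions increase in $\Delta$. For $z\in[1,2]$, each of the events $\Delta\in[1,2]$ and $\Delta\in[3,4]$ has probability at least $1/L$, and both functions rise by at least $1/L$ between $2$ and $3$. Writing the covariance in terms of two independent copies of $\Delta$ gives $\sigma'\ge1/L$ on $[1,2]$.

Let $\bar F_\eta(z)$ be the probability of $\{|Y|>z\}$ under $f_\gamma(\cdot;\eta)$. The score $\sigma$ is even and has mean zero under that density, so

$$E\sigma(Y)=\int_0^\infty\sigma'(z)[\bar F_{\eta_*}(z)-\bar F_\eta(z)]\,dz.$$

By the scale mixture representation, $\partial_\eta\bar F_\eta(z)$ is positive and continuous. The bracket thus has the sign of $\eta_*-\eta$, and on $[1,2]$ its size is at least $c\min(|\eta-\eta_*|,1)$. Hence

$$-(\eta-\eta_*)\,\partial_\eta\Lambda(0,\eta)\ge(\eta-\eta_*)^2/L.\tag{3.15}$$

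*Conclusion.* By (3.13), (3.14) and Lemma 4, the distribution of $\mu$ given $\eta$ satisfies LSI($L/K$), and $E(\mu^4\mid\eta)\le L/K^2$. Since $\Lambda$ is even in $\mu$, we have $\partial_\mu\partial_\eta\Lambda(0,\eta)=0$. Therefore

$$|\partial_\eta V(\mu,\eta)-\partial_\eta V(0,\eta)|\le L(\sqrt K|\mu|+K\mu^2),$$

and so $\operatorname{Var}(\partial_\eta V\mid\eta)\le L$. The negative log marginal density of $\eta$ has first and second derivatives

$$E(\partial_\eta V\mid\eta)\qquad\text{and}\qquad E(\partial_\eta^2V\mid\eta)-\operatorname{Var}(\partial_\eta V\mid\eta).$$

These differ from the derivatives of $-K\Lambda(0,\eta)$ by at most $L\sqrt K$. By (3.15), Lemma 4 applies with $x=\eta-\eta_*$. $\square$

From now on the data are also assumed to satisfy (3.13), and hence the conclusion of Lemma 5.

**Proposition 3** *If $\nu$ has density at most $e^{KL}$ with respect to $\Pi_B$, then $\|\nu P_B^n-\Pi_B\|\le K^{-2}$ for all $n\ge L$, with a larger $L$.*

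**Proof** Replace $\nu$ by $(\nu+\Pi_B)/2$, which halves the distance in question. A Gibbs update replaces the density with respect to $\Pi_B$ by its conditional expectation given the other blocks. So all densities below take values in $[1/2,e^{KL}]$.

Let $f=f(\lambda,\zeta)$ be the density just after an update of $v$. The next two updates produce $f_1=E(f\mid\lambda,v)$ and $f_2=E(f_1\mid\zeta,v)$. We apply Lemma 3 three times.

*(I) Take $\psi=\theta$, conditionally on $(\mu,v)$.* The $\theta_i$ are independent, with densities proportional to

$$e^{-\gamma_i(\theta_i-y_i)^2/2}\,(dv+\Delta_i^2)^{-(d+1)/2}\,\Pr\{G\le\ell^2(d+u_i^2)\}.$$

Drop the last factor and replace $dv$ by $2(d+1)/\gamma_-$. This changes the density by a factor in $[1/L,L]$, and it makes the second derivative of the negative log density at least $\gamma_-/2$. So $\theta$ satisfies LSI($L$).

Up to a function of $\theta$, the score has coordinates $-S_i$, where $S_i=\lambda_i(\theta_i-\mu)/v$. Given $\theta$, the $\lambda_i$ are independent. Each is at most $\ell^2$ and is stochastically smaller than $G/a$, where $a=d+u_i^2\ge1$. The centered log moment generating function of $\lambda_i$ is thus at most $C\tau^2/a^2$ for $|\tau|\le a/4$, and at most $|\tau|\ell^2\le4\tau^2\ell^2/a$ otherwise. That of $S_i$ is therefore at most $C\tau^2\ell^2u_i^2/(av)\le L\tau^2$ for all $\tau$. Lemma 3 gives

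$$\operatorname{Ent}(f_1\mid\mu,v)\le L\operatorname{Ent}(f_1\mid\zeta,v).$$

*(II) Take $\psi=\mu$, conditionally on $v$.* Up to a function of $\mu$, the score is $\sum_iS_i$, and its terms are independent given $(\mu,v)$. We have $|E(S_i\mid\zeta,v)|\le(d+1)\Delta_i/(dv+\Delta_i^2)\le L$. Hoeffding's lemma and the bound in (I) allow $A'=KL$ and $\tau_0=\infty$. By Lemma 5, $A=L/K$. Hence

$$\operatorname{Ent}(f_1\mid v)\le L\operatorname{Ent}(f_1\mid\mu,v).$$

*(III) Take $\psi=\eta$.* Up to a function of $\eta$, the score is $\frac12\sum_i\lambda_iu_i^2$. Given $(\mu,\eta)$, the terms $\lambda_iu_i^2$ are independent, nonnegative, and stochastically smaller than $\chi^2_{d+1}$. So the centered log moment generating function of the score given $(\mu,\eta)$ is at most $CK\tau^2$ for $|\tau|\le1/2$.

The conditional mean of the score is $-\partial_\eta V(\mu,\eta)$, which is $KL$-Lipschitz in $\mu$ by (3.13). By Lemma 5, averaging over $\mu$ adds at most $KL\tau^2$. We may thus take $A=L/K$, $\tau_0=1/2$ and $A'=KL$, with $A'$ enlarged so that $\log(\sup f/\inf f)\le A'/8$. Hence

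$$\operatorname{Ent}f\le L\operatorname{Ent}(f\mid v).$$

By definition, $\operatorname{Ent}(f\mid v)=\operatorname{Ent}f-\operatorname{Ent}f_1+\operatorname{Ent}(f_1\mid v)$ and $\operatorname{Ent}(f_1\mid\zeta,v)=\operatorname{Ent}f_1-\operatorname{Ent}f_2$. The three inequalities combine to give

$$\operatorname{Ent}f\le L(\operatorname{Ent}f-\operatorname{Ent}f_2).$$

The next update of $v$ cannot increase the entropy, so each cycle multiplies it by at most $1-1/L$. The initial entropy is at most $KL$, and Pinsker's inequality finishes the proof. $\square$

### 3.6 Proof of the Upper Bounds

For Theorem 2(a), take $t_0=T$ in Proposition 2. For (c), (D2) shows that at least $cK$ studies have $\Delta_{0,i}\ge1$, whatever the initial $\mu$. Since $v_0\ge1$, these have $v_0k(u_{0,i})\ge1/(d+1)$. So $v_1\ge c$ w.o.p., and we may take $t_0$ to be a constant.

Let $\nu$ be the distribution of $X_{n_1}$ given $\mathcal E$. The set $B$ is a product over the three blocks. An update of $P_B$ can therefore be made by drawing from the unrestricted conditional until the draw is admissible. This couples the two chains so that they agree until $X_n$ leaves $B$. Take $n=n_1+\lceil L\rceil\le K$, with $L$ as in the conclusion of Proposition 3. Then

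$$\|P^n(x,\cdot)-\Pi\|\le\Pr(\mathcal E^c)+\Pr(X_m\notin B\text{ for some }m\in[n_1,n]\mid\mathcal E)+K^{-2}+\Pi(B^c).$$

By Proposition 2 and (3.12), this is at most $1/K$. The distance is nonincreasing in $n$, so (a) and (c) follow. $\square$

### 3.7 Proof of the Lower Bound

We first bound the $(\kappa,0)$ chain for $0<\kappa\le1$. Start it from the probability measure

$$\bar\pi(dr)=Z_\kappa^{-1}e^{\kappa r/2}1(r\le1/\kappa)\,p(dr),$$

and say that it *exits* when $r>1/\kappa$. Since $Z_\kappa\ge p([0,1/\kappa])\ge\max(c,1-C\kappa^s)$, we have $Z_\kappa^{-1}\le1+C\kappa^s$. The measure $e^{\kappa r/2}p(dr)$ is invariant, so at every time the distribution of the chain killed on exit is at most $\bar\pi$.

For $r\le1/\kappa$ we have $u\le\sqrt r\,[1+Q(0,U)]$. Also $\Pr(G\le a)\le Ca^{(d+1)/2}$. The probability of a first exit at any given step is therefore at most

$$C\int_0^{1/\kappa}[\kappa(1+r)]^{(d+1)/2}p(dr)\le C\kappa^{d/2}.\tag{3.16}$$

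Next let $E_0$ refer to $r\sim p$ and $u\sim\mathcal N(0,r)$. By (2.5), $(d+1)E_0k(u)=1$. The mean of $\xi$ when $r\sim\bar\pi$ is

$$\frac{d+1}{Z_\kappa}E_0\big[k(u)\cosh(\sqrt\kappa u);\ \kappa r\le1\big]\le\frac{1+(d+1)E_0[e^{\kappa r/2}-1;\ \kappa r\le1]}{Z_\kappa}\le1+C\kappa^s.$$

Together with (3.16), this shows that the output $\bar\xi_n$ at time $n$ satisfies

$$E\bar\xi_n\le1+C\kappa^s+Cn\kappa^{d/2}.\tag{3.17}$$

For $\kappa>1$, regard the chain as having exited at once, and put $\bar\xi_n=G_n$. For $n\ge1$, both (3.17) and the exit probability bound $Cn\kappa^{d/2}$ then hold trivially.

Now start the Gibbs sampler with $\theta_1=\dots=\theta_K=\mu$. Then $u_{0,i}=0$ and $v_1\le4\beta/K$. Put

$$\bar v=8\beta T/K,\qquad\kappa_i=C\bar v(\ell^2+|y_i|)^2.$$

By (3.3), $C$ can be chosen so that $\kappa_{n,i}\le\kappa_i$ whenever

$$v_n\le\bar v\qquad\text{and}\qquad\langle b_{n,i}\rangle\le1/2.\tag{3.18}$$

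Run independent $(\kappa_i,0)$ chains $\bar r_{n,i}$ as above, driven by $U_{\cdot,i}$ and $G_{\cdot,i}$. By (D1) and the identity $(T/K)^{D/4}=1/T$,

$$\langle\kappa_i^s\rangle\le L\bar v^s\le L/T,\qquad\langle\kappa_i^{d/2}\rangle\le L\bar v^{d/2}\le L/T^2.$$

Apply (3.16), (3.17) and Bernstein's inequality, recalling that $T\le\sqrt K$. W.o.p., for all $1\le n\le T$, the fraction of chains that have exited is at most $L/T$, and $\langle\bar\xi_{n,i}\rangle\le1+L/T$.

Suppose that (3.18) holds at times $1,\dots,n-1$, where $n\le T$. By (2.4), the upper chains dominate through these times, so

$$v_{m+1}\le4\beta/K+(1+L/T)v_m\qquad\text{for }1\le m<n.$$

If $n\le T/(2L)$, this gives $v_n\le4\beta e^{1/2}n/K\le\bar v$. Each study whose upper chain has not exited then has $b_{n,i}\le\gamma_+\bar v/\kappa_i\le C\ell^{-4}$. So $\langle b_{n,i}\rangle\le1/2$, and (3.18) holds at time $n$.

By induction, w.o.p. $v_n\le\bar v<1/R$ for $1\le n\le T/(2L)$. At these times the chain is outside $B$, and (3.12) gives Theorem 2(b). The case $n=0$ is trivial. $\square$

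## 4 Illustration: Starting Values in a Meta-Analysis

Two starting values suggest themselves in a meta-analysis. One is the fixed effect fit, in which $\mu$ and every $\theta_i$ equal the pooled estimate. The other is the unpooled fit $\theta=y$. Under (3.1), Theorem 2 gives the following orders of burn-in, up to powers of $\log K$.

| Degrees of freedom | $1$ | $2$ | $3$ | $4$ or more |
|---|---|---|---|---|
| Worst start | $K^{1/5}$ | $K^{1/3}$ | $K^{3/7}$ | $K^{1/2}$ |
| Fixed effect start | $K^{1/5}$ | $K^{1/3}$ | $K^{3/7}$ | $K^{1/2}$ |
| Unpooled start with $\lambda_\theta\le1$ | $1$ | $1$ | $1$ | $1$ |

The fixed effect start is slow whatever initial value is given to $\lambda_\theta$, because the first update sends $v$ to about $2\beta/K$. Doss and Hobert (2010) ran the chain with $d=4$ to estimate Bayes factors and then with $d=3$ for inference. These values lie at the transition and below it, respectively. Our constants are not explicit, however, so the table does not supply a numerical burn-in for their small data sets.

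Theorem 1 applies to any data set. A uniformly ergodic chain satisfies a central limit theorem for every function with a finite posterior second moment (Tierney 1994, Theorem 5). The moment of order $2+\epsilon$ that Doss and Hobert use for their central limit theorem can therefore be replaced by a second moment.

## 5 Discussion

Geometric ergodicity holds for every $d$, so it cannot reveal the effect of the tails on the sampler. Theorem 2 shows that, for $d\ge1$ and data generated as in (3.1), the tails determine the polynomial order of the worst-case mixing time. That order comes entirely from the time needed to leave small values of the variance. Once the variance is at least a negative power of $\log K$, a power of $\log K$ further iterations suffices.

Three questions remain open. First, we have not identified the logarithmic factors. Second, Theorem 2 does not cover $d<1$. There the sample mean of the $|y_i|$ grows polynomially, our proof of (3.3) fails, and control of $\mu$ would have to use cancellation between positive and negative outliers. Third, we assumed that the model is correctly specified. This enters through Lemma 2 and through the shape of the expected log likelihood in Lemma 5, and data with different tails may lead to different exponents.
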